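# Asymptotically Optimal Confidence Bounds for the Interquartile Mean of Success Rates Measured on Finitely Many Episodes

Claude

*Autonomous unpublished manuscript*

## Summary

In reinforcement learning (RL), the quality of a training run is its expected return, which is estimated from a fixed number of evaluation episodes. The interquartile mean (IQM) of these estimates differs from the IQM of the expected returns. We give confidence bounds for the second parameter that have guaranteed coverage for bounded returns. For success rates with a continuous positive density, we find the exact asymptotic accuracy of the best possible bounds and show that ours attain it.

## Contribution(s)

1. We construct lower and upper confidence bounds for the IQM of expected returns. Coverage is guaranteed for every number $n\ge3$ of i.i.d. runs, every number $m$ of episodes per run, and all returns in $[0,1]$.
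   **Context:** The bounds in *Confidence Intervals for the Interquartile Mean* (RLJ, 2026) cover the IQM of the observed scores. We use Gaffke's bound for a mean as a subroutine.

2. We compute the leading terms of our bounds, constants included, and prove that no bound with guaranteed coverage improves them when returns are successes or failures. Both results assume $m\to\infty$, $m\le n$, and expected returns with a continuous positive density on $[0,1]$.
   **Context:** The closest results we know give worst-case rates, or valid intervals without sharp widths. Here optimality holds at each such distribution separately.

3. In the same setting, evaluation noise has no first-order cost if and only if $m\ln n/\sqrt n\to\infty$.
   **Context:** Every run receives the same number of episodes. Other allocations are not covered.

## Abstract

We study confidence bounds for the IQM of expected returns when each of $n$ i.i.d. training runs is evaluated on $m$ episodes. Our bounds have guaranteed finite-sample coverage for all returns in $[0,1]$. Suppose that $m\to\infty$, that $m\le n$, and that the expected returns have a continuous positive density $f$ on $[0,1]$ with quartiles $q_1,q_3$. Then the width of our interval is asymptotically the efficient noiseless width plus

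$$\frac{\pi^2}{d^2}\Big(f(q_1)\,q_1(1-q_1)+f(q_3)\,q_3(1-q_3)\Big).$$

The explicit integer $d$ equals $m$ when runs are plentiful, and $d^2\sim m\ln(n/\sqrt m)$ when $m/\ln n\to\infty$. For success/failure returns, each endpoint is asymptotically optimal at every such distribution among all one-sided bounds with the same guaranteed coverage. Consequently, noiseless accuracy is attainable exactly when $m$ grows faster than $\sqrt n/\ln n$.

## 1 Introduction

Since Agarwal et al. (2021), the IQM has been a standard summary of RL experiments. The paper RLJ (2026) asks that a reported interval name the parameter it covers, and that it cover that parameter with the stated probability. It defines the IQM of a distribution and bounds it with the method of Anderson (1969).

These two requests raise a further problem. A researcher wants to know how good the trained policies are, but the recorded score of a policy is an average over finitely many episodes. For the mean this makes no difference, since the scores are unbiased. For the IQM, noise moves runs across the quartiles and changes the parameter. An interval that is valid for the scores can miss the IQM of the expected returns with probability tending to one (Proposition 1).

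Estimating the bias does not restore a guarantee. With $m$ successes or failures per run, the data depend only on the first $m$ moments of the success rates, and these moments do not determine the IQM. Some extra width is therefore necessary. We determine how much.

**Summary of contributions (in order of presentation).** Section 4 separates the two parameters and defines the number $d$ of moments that the data resolve. **(Contribution 1)** Section 5 constructs bounds with guaranteed coverage. **(Contribution 2)** It also computes their leading terms, which Section 6 shows to be optimal for success rates with a continuous positive density. **(Contribution 3)** The required number of episodes per run follows. The longer proofs are in Supplementary Sections 8 to 10.

## 2 Background and Notation

**Runs and episodes.** Run $i$ has expected return $\theta_i$, and $\theta_1,\dots,\theta_n$ are i.i.d. with cumulative distribution function (CDF) $F$ on $[0,1]$. We observe independent counts with $S_i\mid\theta_i\sim\mathrm{Bin}(m,\theta_i)$. The score of run $i$ is $X_i=S_i/m$.

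This describes success/failure returns directly. If returns lie in $[0,1]$ and are i.i.d. given the run, replacing each return $Y$ by an independent Bernoulli$(Y)$ draw gives the same model with the same $\theta_i$.

**The IQM.** Let $Q$ be the quantile function of $F$, and let $q_1=Q(1/4)$ and $q_3=Q(3/4)$. Integration by parts turns the definition in RLJ (2026) into $\mathrm{IQM}(F)=2\int_{1/4}^{3/4}Q$. For $c\in[0,1]$, put

$$r_c(\theta)=(\theta-c)_+,\qquad R_p(c;F)=(1-p)c+\int r_c\,dF .$$

The right derivative of $R_p$ is $F(c)-p$. So $R_p$ is 1-Lipschitz and is minimized at $Q(p)$, where it equals $\int_p^1Q$ (Rockafellar & Uryasev, 2002). Hence

$$\mathrm{IQM}(F)=2\min_cR_{1/4}(c;F)-2\min_cR_{3/4}(c;F).\tag{1}$$

**Guaranteed coverage.** Fix $\delta\in(0,1/2)$ and let $z_\delta=\Phi^{-1}(1-\delta)$, where $\Phi$ is the standard normal CDF. A possibly randomized lower bound $L$ has guaranteed coverage if $\Pr_F(L\le\mathrm{IQM}(F))\ge1-\delta$ for every $F$ on $[0,1]$. Upper bounds and intervals are treated likewise.

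**Regular distributions.** We call $F$ *regular* if it has a continuous density $f$ on $[0,1]$ with minimum $f_{\min}>0$. Regularity is never needed for coverage. It implies

$$R_p(c;F)-R_p(Q(p);F)\ge f_{\min}(c-Q(p))^2/2.\tag{2}$$

For regular $F$, define

$$\kappa(c)=f(c)c(1-c),\quad \kappa_j=\kappa(q_j),\quad g=2(r_{q_1}-r_{q_3}),\quad s^2=\operatorname{Var}g(\theta)>0 .$$

Here $s^2$ is the asymptotic variance of the sample IQM when the $\theta_i$ are observed exactly.

**Limits.** Limits are taken as $n\to\infty$ with $m=m_n\to\infty$ and $m\le n$, for fixed $F$ and $\delta$. Constants $C$ may depend on $F$.

**A bound for the mean.** Given $w_1,\dots,w_k\ge w_0$, let $\Gamma_\delta(w_1,\dots,w_k;w_0)$ be the $\delta$-quantile of $\sum_{i=0}^kD_iw_i$, where $(D_0,\dots,D_k)\sim\mathrm{Dirichlet}(1,\dots,1)$. Gaffke (2005) conjectured the next result, and Vlassis & Thomas (2026) proved it. See also Ming et al. (2026, Theorem 4.1).

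**Property 1.** If $W_1,\dots,W_k$ are i.i.d., bounded, and at least a constant $w_0$, then $\Pr(\Gamma_\delta(W_1,\dots,W_k;w_0)\le\mathbb EW_1)\ge1-\delta$.

## 3 Related Work

**Guaranteed coverage (exactly observed samples).** RLJ (2026) applies the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality to the IQM. For a bounded mean, guaranteed coverage is compatible with efficient width (Romano & Wolf, 2000; Ming et al., 2026). These results concern the distribution of the observed samples.

**Nested simulation.** Gordy & Juneja (2010) derive the $1/m$ bias of plug-in risk estimates under smoothness, and Proposition 1 is a version of their expansion. Lan et al. (2010) construct intervals for expected shortfall from two-level simulation. Wang et al. (2022) estimate trimmed means under Gaussian noise and smoothness assumptions. Their equal-allocation method reaches error of order $n^{-1/2}$ with $m$ of order $\sqrt n\ln n$.

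**Binomial mixtures (rates or validity).** Tian et al. (2017) and Vinayak et al. (2019) obtain worst-case Wasserstein rates of order $1/m$ and $1/\sqrt{m\ln n}$ in the corresponding ranges of $m$. Ignatiadis & Wager (2022) obtain valid intervals for functionals of a mixing distribution by optimizing over a confidence set. We know of no earlier determination of the optimal accuracy for the IQM in this model.

**Unequal allocations (a different experiment).** Varying the number of evaluations across runs can save much effort. See Giles & Haji-Ali (2019), Haji-Ali & Spence (2023), and the preprints arXiv:2612.50815 and arXiv:2612.50848.

**Tools that we borrow.** Unbiased estimation of approximating polynomials, paired with moment-matching lower bounds, comes from Lepski et al. (1999) and Cai & Low (2011). The extremal functions in Section 8.1 are classical (Ganelius, 1956; Vaaler, 1985; Littmann, 2006). Adding a worst-case bias to a normal quantile is standard in bias-aware inference (Donoho, 1994; Armstrong & Kolesár, 2018).

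## 4 The IQM of Expected Returns as a Parameter

### 4.1 The IQM of the Scores Is a Different Parameter

For all $c,\theta\in[0,1]$,

$$0\le\mathbb E[r_c(X)\mid\theta]-r_c(\theta)\le Cm^{-1/2}\big(1+\sqrt m\,|\theta-c|\big)^{-3}.\tag{3}$$

Indeed, the middle expression is $\mathbb E[(\pm(X-\theta)-|\theta-c|)_+\mid\theta]$, with the plus sign when $\theta\le c$, and $\mathbb E[(X-\theta)^4\mid\theta]\le C/m^2$.

**Proposition 1.** Let $F$ be regular and let $\tilde F$ be the CDF of $X$. Then

$$\mathrm{IQM}(\tilde F)=\mathrm{IQM}(F)+(\kappa_1-\kappa_3)/m+o(1/m).$$

If $\kappa_1\ne\kappa_3$ and $m=o(\sqrt n)$, the two-sided DKW interval computed from the scores contains $\mathrm{IQM}(F)$ with probability tending to zero.

*Proof.* By (3), $R_p(c;\tilde F)-R_p(c;F)=O(1/m)$ uniformly in $c$. By (2), the minimizers of $R_p(\cdot;\tilde F)$ tend to $q=Q(p)$.

Let $c\to q$ and substitute $\theta=c+x/\sqrt m$. By the central limit theorem and dominated convergence, $m$ times the difference tends to

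$$f(q)\int\mathbb E\big(\sqrt{q(1-q)}\,Z-|x|\big)_+dx=\kappa(q)/2,$$

where $Z$ is standard normal. Now apply (1). The DKW endpoints are within $O_P(n^{-1/2})$ of $\mathrm{IQM}(\tilde F)$, because (1) shows that the IQM is Lipschitz in the supremum distance between CDFs. □

### 4.2 How Many Moments the Data Resolve

For $\psi$ on $\{0,\dots,m\}$, write $(\mathcal B\psi)(\theta)=\mathbb E[\psi(S)\mid\theta]$ and $\|\psi\|_m^2=\frac1{m+1}\sum_j\psi(j)^2$. Let $H_k$ and $P_k$ be the orthonormal polynomials for the uniform distributions on $\{0,\dots,m\}$ and $[0,1]$, with positive leading coefficients.

**Property 2** (Derriennic, 1981). For $0\le k\le m$, we have $\mathcal BH_k=\lambda_kP_k$, where $\lambda_k>0$ and

$$\lambda_k^2=\prod_{j=1}^k\frac{m+1-j}{m+1+j}.$$

To check this, note that $\mathcal B$ maps $S(S-1)\cdots(S-k+1)$ to $m(m-1)\cdots(m-k+1)\theta^k$. Its adjoint maps $\theta^k$ to $\prod_{j\le k}\frac{S+j}{m+1+j}$. Both preserve degrees, so both preserve orthogonal polynomials, and $\lambda_k^2$ is the product of the leading coefficients.

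**Definition 1 (Resolved degree).** Let

$$d=\max\{k\le m:\lambda_k^2\ge\sqrt m/n\},\qquad \rho_n=d^{-2}+n^{-1/2}.$$

Put $\ell=\ln(n/\sqrt m)$, which lies in $[\frac12\ln n,\ln n]$. The sequence $\Lambda(k)=-\ln\lambda_k^2$ is convex, with $\Lambda(0)=0$. It satisfies $\Lambda(k)\ge k(k+1)/(m+1)$, with asymptotic equality when $k=o(m)$. It follows that

$$d^2\le2m\ln n,\qquad d/\sqrt m\to\infty,\qquad d^2\sim m\ell\ \text{ if }m/\ln n\to\infty.\tag{4}$$

Also $\lambda_m^{-2}=\binom{2m+1}m\le4^m$, so $d=m$ whenever $n\ge4^m\sqrt m$.

## 5 Confidence Intervals for the IQM of Expected Returns

### 5.1 Polynomial Bounds and Their Unbiased Estimates

A polynomial in $\theta$ of degree at most $m$ can be estimated without bias. We therefore enclose $r_c$ between two polynomials. Let $\zeta_+=\pi^2/6$ and $\zeta_-=\pi^2/3$.

**Lemma 1.** For every $K\ge1$ and $c\in[0,1]$, there are explicit polynomials $M_c^\pm$ of degree at most $K$ with $M_c^-\le r_c\le M_c^+$ on $[0,1]$ and

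$$|M_c^\pm(\theta)-r_c(\theta)|\le\frac{C}{K(1+K|\theta-c|)^2}+\frac C{K^2}.\tag{5}$$

For regular $F$, as $K\to\infty$ and uniformly in $c$,

$$\int(M_c^\pm-r_c)\,dF=\pm\zeta_\pm\kappa(c)/K^2+o(K^{-2}).\tag{6}$$

For $K\le m$, let $\psi_c^\pm$ be the polynomial in $S$ with $\mathcal B\psi_c^\pm=M_c^\pm$. It is obtained by replacing each $\theta^k$ with $\binom Sk/\binom mk$. Define the correction $\varepsilon_c^\pm(S)=\psi_c^\pm(S)-r_c(S/m)$.

**Lemma 2.** If $\sqrt m\le K\le m$, then $\|\varepsilon_c^\pm\|_m\le Cm^{-3/4}/\lambda_K$ for all $c$.

Both lemmas are proved in Supplementary Section 8. The constants in (5) and Lemma 2 are absolute.

### 5.2 High-Confidence Lower and Upper Bounds

Use the first $n_0=\lfloor n/\ln n\rfloor$ runs as a pilot sample, and the other $n_1=n-n_0$ as the main sample. Let $\mathcal C=\{0,1/n,\dots,1\}$. Let $\hat b$ be the smallest minimizer over $b\in\mathcal C$ of

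$$\frac b4+\frac1{n_0}\sum_{i\le n_0}\psi_b^+(S_i).$$

For $a\in\mathcal C$, define

$$W_a(S)=2\Big(\frac{3a}4+\psi_a^-(S)\Big)-2\Big(\frac{\hat b}4+\psi_{\hat b}^+(S)\Big).$$

The lower bound is

$$L=\min_{a\in\mathcal C}\Gamma_\delta\Big(W_a(S_{n_0+1}),\dots,W_a(S_n);\ \min_{0\le j\le m}W_a(j)\Big)-\frac1n .$$

The upper bound $U$ is one minus the lower bound computed from the counts $m-S_i$.

**Theorem 1 (Guaranteed Coverage).** For all $n\ge3$, all $1\le K\le m$, and every $F$ on $[0,1]$,

$$\Pr(L\le\mathrm{IQM}(F))\ge1-\delta,\qquad\Pr(U\ge\mathrm{IQM}(F))\ge1-\delta.$$

*Proof.* Choose $a\in\mathcal C$ with $|a-q_1|\le1/(2n)$, and condition on the pilot sample. By Lemma 1 and (1),

$$\mathbb EW_a(S)\le2R_{1/4}(a;F)-2R_{3/4}(\hat b;F)\le\mathrm{IQM}(F)+1/n.$$

Apply Property 1 to this single value of $a$. Minimizing over $\mathcal C$ can only lower the bound. The claim for $U$ follows by replacing $\theta$ with $1-\theta$. □

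Using $\delta/2$ for each bound gives a two-sided interval with guaranteed coverage $1-\delta$.

### 5.3 Accuracy of the Bounds

From now on, take $K=\max\{1,\lfloor(1-1/\sqrt{\ln n})\,d\rfloor\}$. This choice depends only on $n$ and $m$. Define

$$B_L=\frac{\pi^2(2\kappa_1+\kappa_3)}{3d^2},\qquad B_U=\frac{\pi^2(\kappa_1+2\kappa_3)}{3d^2},\qquad\xi_n=\frac1n\sum_{i=1}^n\big(g(\theta_i)-\mathbb Eg(\theta)\big).$$

The variable $\sqrt n\,\xi_n/s$ is asymptotically standard normal.

**Theorem 2 (Accuracy).** If $F$ is regular, $m\to\infty$, and $m\le n$, then

$$L=\mathrm{IQM}(F)+\xi_n-\frac{z_\delta s}{\sqrt n}-B_L+o_P(\rho_n),$$

$$U=\mathrm{IQM}(F)+\xi_n+\frac{z_\delta s}{\sqrt n}+B_U+o_P(\rho_n).$$

In particular, the two-sided interval has width

$$(1+o_P(1))\left(\frac{2z_{\delta/2}\,s}{\sqrt n}+\frac{\pi^2(\kappa_1+\kappa_3)}{d^2}\right).\tag{7}$$

**Main idea:** The polynomials err in the safe direction at every $\theta$, so no worst-case allowance for approximation error is needed. Their errors concentrate near the quartiles and are paid for in proportion to the density there. Lemma 2 lets the degree come arbitrarily close to $d$, in ratio, before the corrections add noticeable variance. The proof is in Supplementary Section 9.

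For uniform $F$ at confidence level 95%, the two terms in (7) are about $1.60/\sqrt n$ and $3.70/d^2$.

## 6 Optimality

This section concerns success/failure returns. Competing procedures may be randomized and may be tuned to the distribution $F$ under study, provided that they keep guaranteed coverage.

**Theorem 3 (Optimality).** Let $F$ be regular, $m\to\infty$, and $m\le n$. Fix $x\ge0$ and $\eta>0$, and put $y_n=\mathrm{IQM}(F)-B_L-xs/\sqrt n$.

(a) Every sequence of lower bounds $L'$ with guaranteed coverage $1-\delta$ satisfies

$$\limsup_n\Pr\nolimits_F(L'>y_n+\eta\rho_n)\ \le\ \Phi(x-z_\delta)\ \le\ \liminf_n\Pr\nolimits_F(L>y_n-\eta\rho_n).$$

The reflected statement holds for upper bounds, with $B_U$ in place of $B_L$.

(b) Every sequence of intervals with guaranteed coverage $1-\delta$ has width at least $(\pi^2(\kappa_1+\kappa_3)-\eta)/d^2$ with probability at least $1-2\delta-o(1)$ under $F$.

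**Main idea:** Near each quartile, we replace most of the density by equally spaced atoms. When the spacing is slightly below $2\pi\sqrt{q(1-q)}/d$, the data cannot detect the change. We place an atom at the first quartile and a gap at the third. This lowers the IQM by the amount that our polynomials give up.

**Lemma 3.** Let $F$ be regular, and let $F_n$ have continuous densities converging uniformly to $f$. For every $\eta>0$, there are distributions $G_n$ on $[0,1]$ with the following properties:

1. $\mathrm{IQM}(G_n)\le\mathrm{IQM}(F_n)-B_L+\eta/d^2$ for all large $n$.
2. The total variation distance between the laws of $(S_1,\dots,S_n)$ under $G_n$ and $F_n$ tends to zero.

*Proof.* See Supplementary Section 10. □

*Proof of Theorem 3.* The second inequality in (a) follows from Theorem 2. For the first, let $F_n$ have density

$$f\cdot\Big(1-\frac{x(g-\mathbb Eg)}{s\sqrt n}\Big).$$

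The function $R_p(\cdot;F_n)-R_p(\cdot;F)$ has Lipschitz constant $O(n^{-1/2})$. By (2), the minimum of $R_p(\cdot;F_n)$ is within $O(1/n)$ of its value at the $p$-quantile of $F$. So (1) gives

$$\mathrm{IQM}(F_n)=\mathrm{IQM}(F)-xs/\sqrt n+O(1/n).$$

Take $G_n$ from Lemma 3 with $\eta/2$. For large $n$, the event $A=\{L'>y_n+\eta\rho_n\}$ implies $L'>\mathrm{IQM}(G_n)$. Hence $\Pr_{G_n}(A)\le\delta$, and therefore $\Pr_{F_n}(A)\le\delta+o(1)$. The counts are sufficient, so access to individual episodes does not affect this step.

Now regard $A$ as a randomized test based on $\theta_1,\dots,\theta_n$. Under $F$, the log likelihood ratio of $F_n^n$ to $F^n$ converges to $N(-x^2/2,x^2)$. The Neyman–Pearson lemma gives $\Pr_F(A)\le\Phi(x-z_\delta)+o(1)$.

For (b), apply Lemma 3 and its reflection with $F_n=F$ and $\eta/2$. The two resulting IQMs differ by at least $B_L+B_U-\eta/d^2$. Under $F$, the interval misses each with probability at most $\delta+o(1)$. □

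If the $\theta_i$ were observed exactly, the same testing argument would show that the median of $\mathrm{IQM}(F)-L'$ is at least $(1-o(1))z_\delta s/\sqrt n$. We can now say when noisy scores reach this benchmark.

**Corollary 1 (Episodes per Run).** Let $F$ be regular, $m\to\infty$, and $m\le n$. There are lower bounds $L'$ with guaranteed coverage for which the median of $\mathrm{IQM}(F)-L'$ is $(1+o(1))z_\delta s/\sqrt n$ if and only if

$$m\ln n/\sqrt n\to\infty .$$

If instead $m\sim t\sqrt n/\ln n$ for a constant $t>0$, the smallest attainable median is asymptotic to

$$\frac1{\sqrt n}\Big(z_\delta s+\frac{4\pi^2(2\kappa_1+\kappa_3)}{9t}\Big).$$

*Proof.* Let $x$ approach $z_\delta$ from each side in Theorem 3(a). The smallest attainable median is $z_\delta s/\sqrt n+B_L+o(\rho_n)$. By (4), $B_L=o(n^{-1/2})$ exactly when $m\ln n/\sqrt n\to\infty$. In the critical case, $\ell\sim\frac34\ln n$ and $d^2\sim\frac34t\sqrt n$. □

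## 7 Discussion

Formula (7) separates the uncertainty due to training from the uncertainty due to evaluation. It also gives the price of a guarantee. The true distribution may be very smooth, but the data cannot exclude fine structure near its quartiles, and a valid interval must allow for that structure.

Only the coverage statement is a finite-sample result. The accuracy results involve limits in $\ln n$, which may be approached slowly, and we report no experiments. For general bounded returns, Theorems 1 and 2 hold after conversion to Bernoulli draws, but Theorem 3 gives optimality only in the worst case over return distributions with the given $F$. The conversion can be wasteful when returns vary little within a run. Finally, we assume i.i.d. runs, which excludes benchmarks stratified over a fixed list of tasks.

# Supplementary Materials

We use the change of variable $\theta(\varphi)=(1-\cos\varphi)/2$ on the circle $\mathbb R/2\pi\mathbb Z$. It identifies polynomials in $\theta$ with even trigonometric polynomials of the same degree. If $c=\theta(\alpha)$ with $\alpha\in[0,\pi]$, then $\theta'(\alpha)=\sigma(c):=\sqrt{c(1-c)}$. We write $\|\varphi\|$ for the distance from $\varphi$ to $2\pi\mathbb Z$.

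## 8 Proofs of Lemmas 1 and 2

### 8.1 One-Sided Polynomials (Lemma 1)

**Extremal functions on the line.** For $t\in\{0,1/2\}$, define the even function

$$A_t(x)=\frac{\sin^2\pi(x-t)}{\pi^2}\Big(2+x\sum_{y\in t+\mathbb Z}\frac{\operatorname{sgn}y}{(x-y)^2}\Big).$$

The functions $\sin^2\pi(x-y)/(\pi(x-y))^2$ sum to one over $y\in t+\mathbb Z$, and each has Fourier transform supported in $[-2\pi,2\pi]$. So the distributional transform of $A_t$ is supported there too. For $x>0$, the same identity gives

$$e_t(x):=\frac{A_t(x)-|x|}2=\frac{x\sin^2\pi(x-t)}{\pi^2}\Big(\frac1x-{\sum_{y\in t+\mathbb Z,\ y\ge0}}^{\!\!\prime}\ \frac1{(x+y)^2}\Big),$$

where the prime halves the term $y=0$.

The sum is the trapezoid rule ($t=0$) or the midpoint rule ($t=1/2$) for $\int_0^\infty(x+y)^{-2}dy=1/x$. The integrand is convex, and the error of either rule is $O(x^{-3})$ for large $x$. Thus

$$e_0\le0\le e_{1/2},\qquad|e_t(x)|\le C(1+|x|)^{-2}.$$

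Since $(|x|/2)''$ is a unit point mass, $\hat e_t(\omega):=\int e_t(x)e^{-i\omega x}dx=\omega^{-2}$ for $|\omega|\ge2\pi$. The continuous function $e_t$ vanishes on $t+\mathbb Z$, so Poisson summation gives

$$0=\hat e_t(0)+\sum_{k\ne0}\frac{e^{2\pi ikt}}{(2\pi k)^2}.$$

Therefore $\int e_0=-1/12$ and $\int e_{1/2}=1/24$.

**Passing to the circle.** Let $h=2\pi/K$ and $\tilde e_t(\varphi)=h\sum_{j\in\mathbb Z}e_t((\varphi+2\pi j)/h)$. Then

$$\int_{-\pi}^\pi\tilde e_t(\varphi)e^{-ik\varphi}d\varphi=k^{-2}\ \ (|k|\ge K),\qquad|\tilde e_t(\varphi)|\le\frac C{K(1+K\|\varphi\|)^2}.\tag{8}$$

The integrals of $\tilde e_{1/2}$ and $\tilde e_0$ are $\zeta_+/K^2$ and $-\zeta_-/K^2$.

Let $c=\theta(\alpha)$. The distributional second derivative of $r_c(\theta(\varphi))$ consists of point masses of size $\sigma(c)$ at $\pm\alpha$ and the function

$$v(\varphi)=\tfrac12\cos\varphi\;\mathbf 1\{\theta(\varphi)>c\}.$$

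Let $v_K$ be the Fejér mean of $v$ of degree $K$. Then $|v-v_K|\le1$. The total variation of $v$ is bounded uniformly in $c$, so $\|v-v_K\|_1\to0$ uniformly in $c$.

Let $\mu_+$ consist of the two point masses and the density $(v-v_K)_+$. Let $\mu_-$ have density $(v_K-v)_+$. Define

$$M_c^+=r_c+\tilde e_{1/2}*\mu_+-\tilde e_0*\mu_-,\qquad M_c^-=r_c+\tilde e_0*\mu_+-\tilde e_{1/2}*\mu_-.$$

These functions are even in $\varphi$ and satisfy $M_c^-\le r_c\le M_c^+$. For $|k|>K$, the $k$th Fourier coefficient of $r_c$ is $-(\hat\mu_+(k)-\hat\mu_-(k))/k^2$. By (8), the added terms cancel it. So $M_c^\pm$ are polynomials in $\theta$ of degree at most $K$.

**The error bounds.** The densities in $\mu_\pm$ contribute $O(K^{-2})$ to the error in supremum norm and $o(K^{-2})$ in $L^1$. The point masses contribute $\sigma(c)(\tilde e_t(\varphi-\alpha)+\tilde e_t(\varphi+\alpha))$. Since $|\theta(\varphi)-c|\le\|\varphi\pm\alpha\|/2$, the bound in (8) gives (5).

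Integrated against $F$, the contribution of the point masses is

$$\sigma(c)\int_{-\pi}^\pi\tilde e_t(\varphi-\alpha)\,f(\theta(\varphi))\frac{|\sin\varphi|}2\,d\varphi .$$

The kernel $K^2\tilde e_t$ concentrates at zero, and the other factor in the integrand is uniformly continuous. So this equals $\pm\zeta_\pm\sigma(c)^2f(c)/K^2+o(K^{-2})$ uniformly in $c$, which is (6). □

### 8.2 Size of the Corrections (Lemma 2)

Drop the indices $c$ and $\pm$, and put $\tilde M(j)=M(j/m)$ and $\tilde r(j)=r(j/m)$. By (5) and $K\le m$, both $\|M-r\|_2$ and $\|\tilde M-\tilde r\|_m$ are at most $CK^{-3/2}\le Cm^{-3/4}$. By (3), $\|r-\mathcal B\tilde r\|_2\le Cm^{-3/4}$.

The function $\psi-\tilde M$ is a polynomial of degree at most $K$. Since $1=\lambda_0\ge\lambda_1\ge\cdots$, Property 2 gives

$$\lambda_K\|\psi-\tilde M\|_m\le\|M-\mathcal B\tilde M\|_2\le\|M-r\|_2+\|r-\mathcal B\tilde r\|_2+\|\tilde r-\tilde M\|_m\le Cm^{-3/4}.$$

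Finally, $\varepsilon=(\psi-\tilde M)+(\tilde M-\tilde r)$. □

## 9 Proof of Theorem 2

We first record how a minimum responds to a small perturbation.

**Lemma 4.** Let $F$ be regular, $p\in\{1/4,3/4\}$, and $q=Q(p)$. Let

$$T_n(c)=R_p(c;F)+A\kappa(c)/d^2+\Delta_n(c),$$

where $A$ is a constant and $\Delta_n$ is $t_n$-Lipschitz with $t_n^2=o(\rho_n)$. Suppose $c_n$ minimizes $T_n$ over $\mathcal C$ up to $o(\rho_n)$. Then

$$c_n\to q,\qquad R_p(c_n;F)=R_p(q;F)+o(\rho_n),\qquad T_n(c_n)=T_n(q)+o(\rho_n).$$

*Proof.* Put $D=R_p(c_n;F)-R_p(q;F)$. Comparing $c_n$ with a grid point nearest to $q$ gives

$$D\le A(\kappa(q)-\kappa(c_n))/d^2+t_n|c_n-q|+o(\rho_n).$$

The right side tends to zero, so $c_n\to q$ by (2). The first term on the right is then $o(d^{-2})$. Also by (2), $t_n|c_n-q|\le D/2+t_n^2/f_{\min}$. Hence both $D$ and $t_n|c_n-q|$ are $o(\rho_n)$. □

The same proof applies with $o_P$ in place of $o$.

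**Step 1: The corrections add negligible noise.** We have $K/d\to1$, and $K\ge\sqrt m$ eventually by (4). Convexity gives

$$\Lambda(K)\le(K/d)\Lambda(d)\le\ell-\tfrac12\sqrt{\ln n}.$$

Let $\tau=\sup_{c,\pm}\|\varepsilon_c^\pm\|_m$. By Lemma 2 and (4),

$$\tau\le C\frac{\sqrt n}m\,e^{-\sqrt{\ln n}/4},\qquad\text{so}\qquad\frac{\tau\ln^2n}{\sqrt n}=o(d^{-2}).\tag{9}$$

Because $f$ is bounded, $\Pr(S=j)\le C/(m+1)$. Each correction therefore satisfies $\mathbb E\varepsilon^2\le C\tau^2$. It also satisfies $|\varepsilon|\le\sqrt{m+1}\,\tau\le\sqrt{2n}\,\tau$.

Apply Bernstein's inequality and a union bound over $c\in\mathcal C$ and both signs. With probability tending to one, the following hold simultaneously:

- The pilot and main averages of $\varepsilon_c^\pm$ are within $C\tau\ln^2n/\sqrt n$ of their expectations.
- The main average of $(\varepsilon_c^\pm)^2$ is at most $C\tau^2\ln n$.

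For either sample $I$, let $\Delta_I(c)$ be the average of $r_c(X_i)$ over $I$ minus $\mathbb Er_c(X)$. Its derivative is the difference between the empirical and true CDFs of the scores. By the DKW inequality, its Lipschitz constant is $O_P(|I|^{-1/2})$. Using (6) and (9), uniformly on $\mathcal C$,

$$\frac1{|I|}\sum_{i\in I}\psi_c^\pm(S_i)=\int r_c\,dF\pm\frac{\zeta_\pm\kappa(c)}{d^2}+\Delta_I(c)+o_P(d^{-2}).\tag{10}$$

**Step 2: The pilot sample.** Since $1/n_0=o(\rho_n)$, equation (10) and Lemma 4 give

$$\hat b\to q_3\ \text{in probability},\qquad R_{3/4}(\hat b;F)=R_{3/4}(q_3;F)+o_P(\rho_n).\tag{11}$$

**Step 3: Gaffke's bound.** Let $\bar W_a$ be the main average of $W_a$. Let $\hat s(a)$ be the empirical standard deviation of $V_{a,i}=2(r_a-r_{\hat b})(X_i)$ in the main sample. We claim that, uniformly in $a\in\mathcal C$,

$$\Gamma_\delta=\bar W_a-z_\delta\hat s(a)/\sqrt{n_1}+o_P(\rho_n).\tag{12}$$

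Up to a constant, $W_a=V_a+2\varepsilon_a^--2\varepsilon_{\hat b}^+$. The Dirichlet average minus $\bar W_a$ therefore has three parts, which we treat conditionally on the data.

1. For numbers $y_i$ with sum zero, $\mathbb E(\sum_iD_iy_i)^2=\sum_iy_i^2/((n_1+1)(n_1+2))$. So the centered corrections contribute $O(\tau\sqrt{\ln n/n})=o(d^{-2})$ in $L^2$.
2. The range of $W_a$ is $O(1+\sqrt n\,\tau)$. So the appended minimum contributes $O(1/n+\tau/\sqrt n)=o(\rho_n)$ in $L^2$.
3. Write $D_i=E_i/\sum_jE_j$ with independent standard exponentials. Since $|V_{a,i}|\le2$, the Lindeberg theorem shows that $\sqrt{n_1}\sum_iD_i(V_{a,i}-\bar V_a)$ converges to $N(0,s_*^2)$ along any sequence with $\hat s(a)\to s_*$.

Take any sequence of values of $a$ and of samples in the event of Step 1. Pass to a subsequence on which $\hat s(a)$ and $1/(\rho_n\sqrt{n_1})$ converge. After division by $\rho_n$, the sum of the three parts converges to a possibly degenerate normal law, so its $\delta$-quantile converges too. This proves (12).

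**Step 4: Minimizing over $a$.** The function $\hat s$ is 2-Lipschitz. Write $\Delta$ for the main-sample process. By (10) and (12), the part of $\Gamma_\delta/2$ that depends on $a$ is

$$R_{1/4}(a;F)-\frac{\zeta_-\kappa(a)}{d^2}+\Delta(a)-\frac{z_\delta\hat s(a)}{2\sqrt{n_1}}+o_P(\rho_n).$$

By Lemma 4, we may evaluate it at $a=q_1$. Together with (1) and (11), this gives

$$L=\mathrm{IQM}(F)-\frac{2\zeta_-\kappa_1+2\zeta_+\kappa_3}{d^2}+2\big(\Delta(q_1)-\Delta(q_3)\big)-\frac{z_\delta\hat s(q_1)}{\sqrt{n_1}}+o_P(\rho_n).$$

The second term is $-B_L$. The third is the centered main average of $g(X_i)$. Since $\mathbb E(g(X)-g(\theta))^2\le1/m\to0$ and $n_0/n\to0$, it equals $\xi_n+o_P(n^{-1/2})$. The same bound and (11) give $\hat s(q_1)\to s$ in probability.

This proves the expansion of $L$. Replacing $\theta$ by $1-\theta$ exchanges $\kappa_1$ and $\kappa_3$, changes the sign of $\xi_n$, and gives the expansion of $U$. □

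## 10 An Undetectable Change in the IQM (Proof of Lemma 3)

Fix a small $\gamma>0$. Constants in $O(\cdot)$ do not depend on $\gamma$, and $n$ is taken large depending on $\gamma$. Put

$$N=\lceil(1+3\gamma)d\rceil,\qquad h=2\pi/N,\qquad k=\lfloor\gamma d/2\rfloor,$$

so that $kh\le\pi\gamma$.

### 10.1 Construction

Let

$$J(y)=\Big(\frac{\sin(ky/2)}{k\sin(y/2)}\Big)^4.$$

This is a trigonometric polynomial of degree $2k-2$. It satisfies $0\le J\le1$, $J(y)=1-O(k^2y^2)$, and $J(y)\le C(1+k\|y\|)^{-4}$.

For $j\in\{1,3\}$, let $q=\theta(\alpha)$ be the corresponding quartile of $F_n$, which tends to $q_j$. Define

$$w(\varphi)=(1-\gamma)f(q)\frac{\sin^2\varphi}{2\sin\alpha}J(\varphi-\alpha),\qquad u(\varphi)=-\frac{h^2}2B_2\Big(\Big\{\frac{\varphi-\varphi_0}h\Big\}\Big).$$

Here $B_2(x)=x^2-x+1/6$, and braces denote the fractional part. Take $\varphi_0=\alpha$ for $j=1$ and $\varphi_0=\alpha+h/2$ for $j=3$.

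The measure $u''$ consists of $N$ atoms of mass $h$ on $\varphi_0+h\mathbb Z$, minus Lebesgue measure. Let $\nu_j$ be the image of the signed measure $w\,u''$ under $\theta$. Set $\nu=\nu_1+\nu_3$ and $G_n=F_n+\nu$.

The frequencies of $u''$ are nonzero multiples of $N$, and $w$ has degree at most $\gamma d$. Hence

$$\int P\,d\nu_j=0\quad\text{for every polynomial }P\text{ of degree below }(1+2\gamma)d.\tag{13}$$

In particular, $G_n$ has total mass one. At $\theta(\varphi)$ with $0<\varphi<\pi$, the negative part of $\nu_j$ has density

$$(1-\gamma)f(q)\frac{\sin\varphi}{\sin\alpha}\big(J(\varphi-\alpha)+J(\varphi+\alpha)\big).$$

On a small neighborhood of $q_j$, this is eventually at most $(1-\gamma/2)f$. Outside that neighborhood it tends uniformly to zero. So $G_n$ is a probability distribution for large $n$.

### 10.2 The Data Cannot Detect the Change

Under $F_n$, each value of $S$ eventually has probability at least $f_{\min}/(2(m+1))$. By Parseval's identity, Property 2, and (13), the chi-squared divergence for one count satisfies

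$$\chi^2\le\frac2{f_{\min}}\sum_{(1+2\gamma)d\le i\le m}\lambda_i^2\Big(\int P_i\,d\nu\Big)^2.$$

If $d=m$, the sum is empty. Otherwise $\Lambda(d+1)>\ell$, and convexity gives $\Lambda(i)\ge i\ell/(d+1)$ for $i>d$. Summing a geometric series shows that the sum of $\lambda_i^2$ over the displayed range is at most $Cd\,e^{-(1+\gamma)\ell}$.

The classical bound for Legendre polynomials (Szegő, 1975, Theorem 7.3.3) gives $|P_i(\theta(\varphi))|\sqrt{|\sin\varphi|}\le2$. The $N$ atoms integrate translates of $J$ exactly, because $J$ has degree below $N$. Hence both $|\int P_i\,d\nu|$ and the total variation of $\nu$ are at most $C\int J\le C/k$.

Since $d\ge\sqrt m$ eventually and $e^{-\ell}=\sqrt m/n$,

$$n\chi^2\le\frac{Cn}{\gamma^2d}\,e^{-(1+\gamma)\ell}\le\frac C{\gamma^2}\,e^{-\gamma\ell}\to0.$$

The divergence for $n$ counts is $(1+\chi^2)^n-1\to0$. This proves the second claim of the lemma.

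### 10.3 The Change in the IQM

Fix $c_0>0$ smaller than half of $\min\{q_1,\,q_3-q_1,\,1-q_3\}$. We compute $\int r_c\,d\nu_j$ in two cases.

**Case 1: $|c-q|>c_0$.** By (13), the functions $(\theta-c)_+$ and $(c-\theta)_+$ have the same integral. One of them vanishes within $c_0$ of $q$, and elsewhere $w=O(k^{-4})$. So the integral is $o(h^2)$.

**Case 2: $|c-q|\le c_0$.** Write $c=\theta(\beta)$ with $\beta\in(0,\pi)$, and let $y(\varphi)=(\theta(\varphi)-c)w(\varphi)$. Integrating by parts twice on the circle gives

$$\int r_c\,d\nu_j=\sigma(c)\big(w(\beta)u(\beta)+w(-\beta)u(-\beta)\big)+\int u\,y''\,\mathbf 1\{\theta(\varphi)>c\}\,d\varphi .$$

The term at $-\beta$ is $o(h^2)$. The function $y$ is a trigonometric polynomial of degree at most $2k+1$, with $\|y\|_1=O(k^{-2}+|c-q|/k)$. Bernstein's derivative inequality in $L^1$ gives

$$\|y'''\|_1\le(2k+1)^3\|y\|_1=O(k+k^2|c-q|).$$

The total variation of $y''\,\mathbf 1\{\theta>c\}$ is at most $3\|y'''\|_1$. Also, $u$ has a periodic antiderivative of size $O(h^3)$. One more integration by parts bounds the last integral by $O(\gamma h^2+\gamma^2h|c-q|)$. Thus

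$$\int r_c\,d\nu_j=\sigma(c)w(\beta)u(\beta)+O\big(\gamma h^2+\gamma(c-q)^2\big).\tag{14}$$

By Case 1, the perturbation at one quartile has effect $o(h^2)$ near the other.

**First quartile.** Here $u(\alpha)=-h^2/12$ and $\sigma(q)w(\alpha)\to(1-\gamma)\kappa_1$. Evaluating (14) at $c=q$ gives

$$\min_cR_{1/4}(c;G_n)\le\min_cR_{1/4}(c;F_n)-\kappa_1h^2/12+O(\gamma h^2).\tag{15}$$

**Third quartile.** Let $c=\theta(\beta)$ minimize $R_{3/4}(\cdot;G_n)$. Inequality (2) eventually holds for $F_n$ with $f_{\min}/2$, and the total variation of $\nu$ tends to zero. So $c-q\to0$.

Compare the values at $c$ and $q$, using (14) and $|u|\le h^2/12$. This gives $(c-q)^2=O(h^2+\gamma(c-q)^2)$. For small $\gamma$, it follows that $c-q=O(h)$. At this distance, $\sigma(c)w(\beta)=\kappa_3(1+O(\gamma))$ and

$$R_{3/4}(c;F_n)-R_{3/4}(q;F_n)=\kappa_3(\beta-\alpha)^2/2+o(h^2).$$

Our choice of $\varphi_0$ gives

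$$u(\beta)=\frac{h^2}{24}-\frac{\operatorname{dist}(\beta,\alpha+h\mathbb Z)^2}2\ \ge\ \frac{h^2}{24}-\frac{(\beta-\alpha)^2}2 .$$

When we add (14), the quadratic terms cancel and leave

$$\min_cR_{3/4}(c;G_n)\ge\min_cR_{3/4}(c;F_n)+\kappa_3h^2/24-O(\gamma h^2).\tag{16}$$

Finally, $h^2=4\pi^2(1+O(\gamma))/d^2$. Substituting (15) and (16) into (1) yields

$$\mathrm{IQM}(G_n)\le\mathrm{IQM}(F_n)-\frac{\pi^2(2\kappa_1+\kappa_3)}{3d^2}+O(\gamma/d^2).$$

Choosing $\gamma$ small in terms of $\eta$ proves the first claim. □
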